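# Global Nash Equilibrium Seeking Without a Potential: Sensor Localization on Directed Expander Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor localization is a standard example of a non-convex multi-player game. If each sensor has its own neighbors and its own range measurements, the game generally has no potential, so landscape theory does not apply. We study the dynamics in which every player eliminates its canonical dual variable and follows its own gradient. We assume that the network is a sufficiently good directed expander, that no neighborhood is nearly flat, and that the bounded measurement errors are small on average. We prove that the dynamics then recover the true configuration from almost every initial point, up to an isometry and an error proportional to the noise level. With exact data they converge exponentially to a global Nash equilibrium (NE). A discrete version with a bounded number of small random perturbations succeeds with high probability from every initial point in the deployment ball, in polylogarithmically many rounds. For well-spread configurations in fixed dimension, $O(\log^4N)$ random one-way ranges per sensor suffice. No extra dimension, anchor or spectral initialization is used.

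## 1 Introduction

In the localization game, each of $N$ sensors chooses a position estimate $x_i\in\mathbb R^n$ to minimize

$$J_i(x)=\sum_jP_{ij}\,r_{ij}^2,\qquad r_{ij}=|x_i-x_j|^2-d_{ij}.\tag{1}$$

Row $i$ of the stochastic matrix $P$ weights the sensors that $i$ hears, and $d_{ij}$ is the squared range measured by $i$.

Chen, Xu, He, Hong, Rutkowski and Tao [1] treat such payoffs by canonical duality. They pass to a variational inequality (VI) whose solutions are global NE whenever a duality relation holds. In their localization experiments the outcome was insensitive to the initial point. Their convergence analysis, however, rests on a monotonicity inequality that is not available for (1); see Remark 1.

For symmetric $P$ and $d$, the game has the squared stress as a potential, and there is a growing theory of that function [3]–[6]. But sensor $j$ need not hear sensor $i$, and two sensors need not measure the same range. Then there is no common function to descend. The problem is to show that play nevertheless finds the right configuration, without cycling, diverging or stopping at a wrong one.

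We solve this problem on directed expanders for the law

$$\dot x_i=\sum_jP_{ij}\big(r_{ij}+\max\{0,-\bar r_i\}\big)(x_j-x_i),\qquad \bar r_i=\sum_jP_{ij}r_{ij}.\tag{2}$$

The term $\max\{0,-\bar r_i\}$ comes from the dual constraint of [1], taken with zero margin. Without it, (2) is ordinary gradient play, which has spurious local minimizers even on the complete network [3], [4].

Our contributions hold under Assumption 1 and the smallness condition (3) below.

- **Existence condition.** With exact data, the VI solutions that satisfy the duality relation are exactly the congruent copies of the true configuration. At every other solution, the relation fails for at least nine tenths of the players.
- **Conjugate-based ODE.** From almost every initial point, (2) recovers the true shape up to the noise level, at an eventual exponential rate independent of $N$. With exact data it converges to a global NE.
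- **Discrete algorithm.** The Euler scheme for (2), perturbed at $2^n-1$ rounds, succeeds with high probability from every initial point in the unit ball. It needs polylogarithmically many rounds in $N$.

Section 2 reviews earlier work and Section 3 states the model. Sections 4–6 present the three results, and Sections 7–8 discuss their scope. Complete proofs are in the Supplementary Materials.

## 2 Related Work

**Canonical duality for games.** The complementary function, the player-wise dual domain and the duality relation are taken from [1]. Xu et al. [2] develop the approach for localization as a potential game, on undirected networks with anchors.

**Landscapes of the squared stress.** Spurious local minimizers exist in the physical dimension [3], [4]. On the complete network with exact data they disappear in higher dimension [4], [5], and Yan and Zhao [6] show that one extra dimension is enough. For randomly sampled symmetric data, [7], [8] prove convergence of non-convex methods from a spectral initialization. All these results concern a single objective function.

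**Formation control.** Equation (2) is also a control law for mobile agents, since each agent needs only its own target distances and relative positions in its own frame. The usual gradient law is locally stabilizing for infinitesimally rigid undirected formations [9]. Almost global results are known for directed triangles [10], for triangulated graphs [11], and for complete graphs with virtual coordinates [12]. Belabbas [13] found an obstruction to global stabilization for a directed formation of four agents. Mou et al. [14] showed that mismatched distances generically set a formation in persistent motion. We know of no earlier almost global theorem for a memoryless law of this kind on large sparse directed networks with cycles.

**Techniques.** Comparing an iterate with the best-aligned copy of the solution is standard in low-rank recovery [15]. Invariant cones are a classical tool of stable manifold theory. The two-trajectory argument for escaping saddles is due to Jin et al. [16]. We apply these ideas to a non-gradient, non-smooth field, with constants independent of $N$.

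## 3 Preliminaries on the Localization Game

Let $P$ be a nonnegative $N\times N$ matrix with unit row sums, and let $\mathcal N_i=\{j:P_{ij}>0\}$. Self-loops are allowed, with $d_{ii}=0$. For a scalar, vector or matrix valued family $f=(f_i)$, write

$$\mathrm Ef=\frac1N\sum_if_i,\qquad \bar f_i=\sum_jP_{ij}f_j,\qquad \|f\|_p=(\mathrm E|f|^p)^{1/p}.$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. Put $\|f\|=\|f\|_2$ and $\langle f,g\rangle=\mathrm E[f\cdot g]$. The covariance seen by sensor $i$ is

$$\mathrm{Cov}_i(f,g)=\sum_jP_{ij}f_jg_j^T-\bar f_i\bar g_i^T.$$

The true positions are $z_i\in\mathbb R^n$, and the measurement errors are $e_{ij}=d_{ij}-|z_i-z_j|^2$. The localization error is

$$\delta(x)=\min_{O\in O(n),\ b\in\mathbb R^n}\|x-Oz-b\|.$$

**Definition 1.** A profile $x$ is a *global NE* if each $x_i$ minimizes $J_i(\cdot,x_{-i})$ over $\mathbb R^n$. It is a *Nash stationary point* if $\nabla_{x_i}J_i(x)=0$ for all $i$.

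**Assumption 1.** There are $\gamma>0$ and $\varepsilon,\nu\ge0$ such that:

1. $\mathrm Ez=0$, and $|z_i|\le1$ and $\mathrm{Cov}_i(z,z)\succeq\gamma I$ for every $i$;
2. the column sums of $P$ are at most $2$, and $\|P-\frac1N\mathbf 1\mathbf 1^T\|_{\rm op}\le\varepsilon$;
3. $|e_{ij}|\le1$ and $|\sum_jP_{ij}e_{ij}|\le\nu$ for all indices, and $\|(P_{ij}e_{ij})_{i,j}\|_{\rm op}\le\nu$.

Neither $P$ nor $d$ is assumed symmetric. The case $\nu=0$ is exact data. For $\nu\le1$, arbitrary errors with $|e_{ij}|\le\nu/2$ satisfy item 3.

Throughout, $c,C,c_0,c_1,C_1$ denote positive constants depending only on $n$ and $\gamma$. Put $q=8+\ln N$. Our smallness condition is

$$\mu:=\varepsilon q^2+\nu\le c_0,\tag{3}$$

where $c_0$ is fixed in the proofs.

**Example 1 (complete network).** Take $P=\frac1N\mathbf 1\mathbf 1^T$ and exact data, so that $\mu=0$. After centering and scaling, every configuration that affinely spans $\mathbb R^n$ is covered.

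**Example 2 (random one-way network).** Let $z$ be centered and lie in the unit ball, with $\mathrm E[zz^T]\succeq2\gamma I$. Let $i$ hear $j$ with probability $m/N$, independently over ordered pairs $i\ne j$, and put $P_{ij}=1/|\mathcal N_i|$ on $\mathcal N_i$. Given the network, let the errors be independent and of mean zero, with $|e_{ij}|\le s\le1$. If $C\ln^4N\le m\le N$, then with probability at least $1-1/N$, Assumption 1 and (3) hold with

$$\varepsilon=C/\sqrt m,\qquad \nu=Cs\sqrt{\ln N/m}.$$

This is verified in Section S.7.

## 4 Existence Condition of Global NE

**Step 1: Complementary function.** After rescaling the dual variable of [1], we have $J_i=\max_{\sigma_i}\Gamma_i$, where

$$\Gamma_i(x,\sigma_i)=\sum_jP_{ij}\,(2\sigma_{ij}r_{ij}-\sigma_{ij}^2).$$

The *duality relation* for player $i$ is $\sigma_{ij}=r_{ij}$ for all $j\in\mathcal N_i$.

**Step 2: Feasible domain.** With the neighbors frozen, the Hessian of $\Gamma_i$ in $x_i$ is $4(\sum_jP_{ij}\sigma_{ij})I$. A self-loop counts here as a frozen neighbor at the sensor's current estimate. We therefore take

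$$\mathscr E_i^+=\Big\{\sigma_i:\ \sum_jP_{ij}\sigma_{ij}\ge0\Big\}.$$

In [1] this sum is bounded below by a positive constant. The bound must be zero for our purpose, because $\sigma=0$ at the true configuration with exact data.

**Step 3: Variational inequality.** Consider the VI with mapping $(\nabla_{x_i}\Gamma_i,-\nabla_{\sigma_i}\Gamma_i)_i$ on $\mathbb R^{nN}\times\prod_i\mathscr E_i^+$. The maximizer of $\Gamma_i$ on $\mathscr E_i^+$, and one quarter of the resulting primal gradient, are

$$\sigma_{ij}(x)=r_{ij}+\max\{0,-\bar r_i\},\qquad F_i(x)=\sum_jP_{ij}\sigma_{ij}(x)(x_i-x_j).\tag{4}$$

Thus $(x,\sigma)$ solves the VI exactly when $\sigma=\sigma(x)$ and $F(x)=0$. The duality relation then holds for player $i$ exactly when $\bar r_i\ge0$.

**Step 4: Existence condition.**

**Theorem 1.** *Suppose that Assumption 1 and (3) hold with $\nu=0$, and let $(x,\sigma)$ solve the VI. Then one of the following holds.*

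1. *The profile $x$ is congruent to $z$. It is a global NE, and the duality relation holds for all players.*
2. *The duality relation fails for at least nine tenths of the players.*

The proof shows that every other solution is close to a projection of $z$ onto a proper subspace. There, most sensors find their estimated ranges too short on average.

**Remark 1.** With exact data, $(z,0)$ and $(-z,0)$ solve the VI. By Lemma S2(a), $(sz,0)$ does not when $s<1$ is close to $1$. The solution set is not convex, so the VI is not monotone.

With noisy data one should aim for the right shape rather than an equilibrium. The following observation is in the spirit of [14].

**Proposition 1.** *Fix $P$. For almost every choice of the data $d_{ij}$, $j\ne i$, there is no Nash stationary point at which $\{x_i-x_j:j\in\mathcal N_i\}$ spans $\mathbb R^n$ for every $i$.*

*Proof.* On the open set of such profiles, the map $(x,d)\mapsto(\nabla_{x_i}J_i)_i\in\mathbb R^{nN}$ has surjective derivative in $d$. By parametric transversality, its zeros in $x$ are isolated for almost every $d$. They are also invariant under translations, so there are none. ∎

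## 5 Approaching Global NE via a Conjugate-based ODE

### 5.1 ODE Design

Each player keeps its dual variable at the maximizer (4) and descends in its own position. This gives $\dot x=-F(x)$, which is (2). Equivalently, up to a change of time scale, player $i$ follows the negative gradient of

$$\sum_jP_{ij}(r_{ij}-\bar r_i)^2+\max\{0,\bar r_i\}^2,$$

which is convex in $x_i$ when the neighbors are frozen. The field $F$ is locally Lipschitz.

### 5.2 Convergence Analysis

**Theorem 2.** *Suppose that Assumption 1 and (3) hold. Then every solution of (2) exists for all $t\ge0$. For Lebesgue-almost every $x(0)\in\mathbb R^{nN}$ there is a finite $t_0$ such that*

$$\delta(x(t))^2\le e^{-\gamma(t-t_0)}+C\nu^2\qquad(t\ge t_0).$$

*If $\nu=0$, these solutions converge exponentially to a congruent copy of $z$, which is a global NE.*

An exceptional set is unavoidable, since a profile contained in a hyperplane stays in it.

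The proof rests on one inequality. Center $x$ and align $z$ with it, so that $W=\mathrm E[xz^T]$ is symmetric positive semidefinite. Put $h=x-z$. After a transient,

$$\langle h,F(x)\rangle\ \ge\ 2\big|\mathrm E[xh^T]\big|^2+2\,\mathrm E[h^TWh]-C\mu .\tag{5}$$

This approximate Minty inequality holds modulo isometries, and it uses the sign constraint in $\mathscr E_i^+$. It lets $\delta^2$ replace the missing potential. Its right side is small only near $z$ and near flat projections of $z$. Near a flat projection, a cone of perturbations expands, so only a null set of trajectories can stay there.

## 6 Discrete Algorithm

### 6.1 Discrete Algorithm Design

**Algorithm 1.** The inputs are a step size $\eta$, a perturbation size $\beta$ and a period $T$. Start from any $x^0$ with all $|x_i^0|\le1$. In round $k=0,1,\dots$, each sensor $i$ does the following.

1. If $k\in\{T,2T,\dots,(2^n-1)T\}$, add an independent uniform vector from $[-\beta,\beta]^n$ to $x_i^k$.
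2. Read $x_j^k$ for $j\in\mathcal N_i$ and compute $\sigma_{ij}(x^k)$ from (4).
3. Set $x_i^{k+1}=x_i^k-\eta F_i(x^k)$.

Steps 2 and 3 are the mirror iteration of [1] with the dual variable updated first. The dual generating function is the step size times the conjugate of the canonical function.

### 6.2 Step Size and Convergence Rate

**Theorem 3.** *Suppose that Assumption 1 and (3) hold. Let $0<\eta\le c_1q^{-6}$ and $0<\beta\le c_1$, and let $T\ge C_1\eta^{-1}\ln(N/\beta)$ be a multiple of $4$. For every initial point with all $|x_i^0|\le1$, with probability at least $1-\beta$,*

$$\delta(x^k)^2\le(1-\gamma\eta/2)^{k-2^nT}+C\nu^2\qquad\text{for all }k\ge2^nT.$$

In Example 2, take $\beta=c_1/N$, the largest allowed $\eta$ and the smallest allowed $T$. For $0<\xi<1$, the error is at most $\xi+Cs\sqrt{\ln N/m}$ after $O(\ln^6N\,\ln(N/\xi))$ rounds.

The proof shows that $\delta^2$ can stall only near $2^n-1$ positive levels. With high probability, each perturbation clears the level at which it has stalled.

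## 7 Discussions

The dual constraint plays two roles. It gives a favorable sign to the extra term in (5). It also makes every diagonal block of the Jacobian of $F$ positive semidefinite. Expansion controls most neighborhoods but not all, and this convexity keeps the remaining ones from destroying the expanding cone.

The results have limits. The spectral condition excludes short-range geometric networks and the ring used in the experiments of [1]. The degree $\log^4N$ exceeds the $\log N$ that suffices for symmetric data after a spectral initialization [8]. The constants come partly from compactness and are not explicit. We analyze the dynamics with the dual variable eliminated, and make no claim about the simultaneous primal–dual ODE of [1].

## 8 Conclusions and Future Directions

On directed expanders with well-spread neighborhoods, canonical duality gives a local rule that solves the localization game from almost every start, although the game has neither a potential nor a monotone VI. It remains open whether bounded degree suffices, and whether the shape converges to a single limit when the ranges are mismatched.

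# Supplementary Materials

## S.1 Conventions and mixing estimates

We always take $\mu$ smaller than a constant depending on $n,\gamma$. An error term $O(a)$ in an identity between families has norm $\|\cdot\|$ at most $Ca$.

Since $F$ is translation invariant, we work with centered profiles, $\mathrm Ex=0$. They evolve by $\dot x=-\tilde F(x)$, where $\tilde F=F-\mathrm EF$.

A *copy* of $z$ is $Oz$ with $O$ orthogonal. Copies produce the same data, and we denote them again by $z$. A copy attains $\delta(x)$ exactly when $\mathrm E[xz^T]$ is symmetric positive semidefinite; we then call it *aligned*.

Let $B=\mathrm E[zz^T]$. Averaging Assumption 1.1 over $i$ and using the column sums gives $\gamma I\preceq2B$. So the eigenvalues $\lambda_1,\dots,\lambda_n$ of $B$ lie in $[\gamma/2,1]$.

Assumption 1 gives

$$\|\bar f\|_p\le2\|f\|_p,\qquad\|\bar f-\mathrm Ef\|\le\varepsilon\|f\|.\tag{s.1}$$

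Write $\mathrm{Cov}$ for covariance under $\mathrm E$, and $\mathrm{Cov}_\bullet$ for the family $(\mathrm{Cov}_i)_i$. Then

$$\|\mathrm{Cov}_\bullet(g,f)-\mathrm{Cov}(g,f)\|\le3\varepsilon\|g\|_\infty\|f\|,\qquad\big\|(\mathrm{Cov}_i(f,e_{i\cdot}))_i\big\|\le3\nu\|f\|.\tag{s.2}$$

For the first bound, apply (s.1) to $gf^T$ and to both terms of

$$\bar g\bar f^T-\mathrm Eg\,\mathrm Ef^T=\bar g(\bar f-\mathrm Ef)^T+(\bar g-\mathrm Eg)\,\mathrm Ef^T.$$

The second bound follows from Assumption 1.3.

Finally, put $\ell_{ij}=|x_i-x_j|^2$. Since $-1\le d_{ij}\le5$, we have $0\le\max\{0,-\bar r_i\}\le5$, and hence

$$|\sigma_{ij}(x)-\ell_{ij}|\le6.\tag{s.3}$$

## S.2 Confinement

**Lemma S1.** *There are $K_2,K_8\in[2,C]$ and $K_q\in[2,Cq]$ with the following property. Let $p\in\{2,8,q\}$. Suppose that $\|x\|_p\ge K_p$, and that $\|x\|_{p'}\le2K_{p'}$ for the smaller exponents $p'$ in this list. Then*

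$$\tfrac d{dt}\|x\|_p\le-\|x\|_p^3/(8p^3).\tag{s.4}$$

*Proof.* **The case $p=2$.** By (s.3),

$$\tfrac d{dt}\|x\|^2\le-\tfrac2N\sum_{i,j}P_{ij}\,\ell_{ij}\,x_i\cdot(x_i-x_j)+C\|x\|^2.$$

The operator $P-\mathrm E$ has norm at most $3$ on $L^1$ and $L^\infty$. By Riesz–Thorin interpolation, its norm is at most $\sqrt{3\varepsilon}$ on $L^{4/3}$, $L^2$ and $L^4$. The monomials of $\ell_{ij}x_i\cdot(x_i-x_j)$ have total degree $4$ and degree at most $3$ in $x_j$. By Hölder's inequality, replacing $P_{ij}$ by $1/N$ therefore costs at most $C\sqrt\varepsilon\|x\|_4^4$.

After this replacement, symmetrizing turns the first term into $-N^{-2}\sum_{i,j}\ell_{ij}^2$, which is at most $-2\|x\|_4^4$ because $\mathrm Ex=0$. Thus $\frac d{dt}\|x\|^2\le-\|x\|^4+C\|x\|^2$. This gives (s.4) for large $K_2$.

**The case $8\le p\le q$.** We show that (s.4) holds whenever

$$\|x\|_p\ge Kp\,(1+\|x\|_3),\tag{s.5}$$

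where $K$ is a large constant. Put $y_i=|x_i|$, $f_i=y_i^{(p+2)/2}$ and $Y=\|x\|_{p+2}$, so that $\|f\|^2=Y^{p+2}$. Since $2x_i\cdot(x_j-x_i)=y_j^2-y_i^2-\ell_{ij}$,

$$\tfrac2p\tfrac d{dt}\mathrm Ey^p=\tfrac1N\sum_{i,j}P_{ij}g_{ij}+2\,\mathrm E[y^{p-2}x]\cdot\mathrm EF,\qquad g_{ij}=y_i^{p-2}\sigma_{ij}(y_j^2-y_i^2-\ell_{ij}).$$

We claim that

$$g_{ij}\le-\frac{f_i^2}{2p^3}+\frac C{p^2}f_if_j+C(4p)^p(1+y_j^4).\tag{s.6}$$

By (s.3), we always have

$$g_{ij}\le y_i^{p-2}\big[\tfrac14(y_j^2-y_i^2)_+^2+12y_i(y_i+y_j)\big].$$

This proves (s.6) when $y_i<4p$. When $y_i\ge4p$, put $s=y_j/y_i$.

- If $s\le1-1/p$, then $\ell_{ij}\ge y_i^2/p^2\ge16$, so $\sigma_{ij}\ge y_i^2/(2p^2)$. Also $y_j^2-y_i^2\le-y_i^2/p$. Hence $g_{ij}\le-f_i^2/(2p^3)$.
- If $s>1-1/p$, then $g_{ij}/f_i^2\le\frac14(s^2-1)_+^2+(1+s)/p^2$. Both terms, and also $1/(2p^3)$, are at most $Cp^{-2}s^{(p+2)/2}$. Indeed $s^{(p+2)/2}\ge1/2$, and for $s^2=e^v\ge1$ we have $(e^v-1)^2\le v^2e^{2v}\le Cp^{-2}e^{(p+2)v/4}$, because $(p+2)/4-2\ge p/16$.

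This proves (s.6).

Next, split $\mathrm Ef$ at $y=Y/\sqrt K$. The Cauchy–Schwarz and Chebyshev inequalities and (s.5) give

$$\mathrm Ef\le\|f\|\big(K^{-(p+2)/4}+\sqrt K\|x\|/Y\big)\le\frac{2\|f\|}{p\sqrt K}.$$

Hence $\mathrm E[f\bar f]\le(\varepsilon+4/(Kp^2))\,Y^{p+2}$.

The last term of (s.6) has average at most $C(4p)^pY^4\le Cp^2(4/K)^{p-2}Y^{p+2}$. Also $|\mathrm EF|\le C(1+\|x\|_3)^3\le CY^3/(Kp)^3$, and $|\mathrm E[y^{p-2}x]|\le Y^{p-1}$. For $K$ large and $\varepsilon q$ small, these bounds yield

$$\tfrac2p\tfrac d{dt}\mathrm Ey^p\le-Y^{p+2}/(4p^3),$$

which implies (s.4).

Since $\|x\|_3^3\le\|x\|\,\|x\|_8^2$, condition (s.5) holds for $p=8$ when $\|x\|\le2K_2$ and $\|x\|_8\ge K_8$, with $K_8$ large. Finally take $K_q=Kq(1+2K_8)$. ∎

Let $\mathcal A$ be the convex set of centered profiles with $\|x\|_p\le2K_p$ for $p=2,8,q$. Applying Lemma S1 to the three exponents in turn shows that every solution is global and eventually stays in $\mathcal A$. On $\mathcal A$,

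$$\|x\|_8\le C,\qquad\|x\|_\infty\le N^{1/q}\|x\|_q\le Cq,\qquad\|F\|\le C,\qquad\|F\|_\infty\le Cq^3,\tag{s.7}$$

and $F$ is $Cq^2$-Lipschitz for $\|\cdot\|$.

## S.3 Decrease of the localization error

Let $x\in\mathcal A$ and let $z$ be any copy. Put

$$h=x-z,\quad w=|x|^2-|z|^2,\quad u=x-\bar x,\quad\rho=\max\{0,\bar r\},\quad A_i=\mathrm{Cov}_i(x,x),\quad A=\mathrm E[xx^T].$$

Since $\sigma_{ij}=\rho_i+r_{ij}-\bar r_i$, we have

$$F_i=\rho_iu_i-\mathrm{Cov}_i(x,r_{i\cdot}),\qquad r_{ij}=w_i+w_j-2x_j\cdot h_i-2h_j\cdot z_i-e_{ij}.\tag{s.8}$$

Using (s.1), (s.2) and $\|w\|\le Cq\|h\|$, we obtain

$$F=\rho u+2A_\bullet h+2\,\mathrm E[xh^T]z-\mathrm E[xw]+O(\varepsilon q^2\|h\|+\nu),\tag{s.9}$$

$$\bar r=w-2\bar x\cdot h+\mathrm Ew+O(\varepsilon q\|h\|+\nu).\tag{s.10}$$

In particular,

$$\|F(x)\|\le Cq^2(\delta(x)+\nu).\tag{s.11}$$

For $\omega>0$, let $\mathcal S(\omega)$ be the set of $x\in\mathcal A$ for which there are

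- a copy $z$ and a matrix $M$ with $|M-I|\le\omega$, and
- an orthogonal projector $\Pi\ne I$ commuting with the covariance $B'$ of $z'=Mz$,

such that $\|x-\Pi z'\|\le\omega$. If $x\in\mathcal S(\omega)$ and $x'\in\mathcal A$, then $x'\in\mathcal S(\omega+\|x'-x\|)$.

**Lemma S2.** *Let $x\in\mathcal A$, let $z$ be aligned, and write $\delta=\|h\|=\delta(x)$.*

*(a) If $\delta^2\le\gamma/10$, then $\langle h,F\rangle\ge\frac\gamma2\delta^2-C\nu^2$.*

*(b) For every $\omega>0$ there is $\zeta(\omega)>0$, depending only on $\omega,n,\gamma$, such that $\langle h,F\rangle\ge\zeta(\omega)$ whenever $\mu\le\zeta(\omega)$, $\delta^2\ge\gamma/20$ and $x\notin\mathcal S(\omega)$.*

*Proof.* Put $a=\varepsilon q\delta+\nu$. Averaging (s.10) and using $\|\bar x\|\le C\varepsilon$ gives $\mathrm E\bar r=2\mathrm Ew+O(a)$. Hence $\mathrm Ew\le\frac12\mathrm E\rho+Ca$.

Moreover, $w-2\bar x\cdot h=2h\cdot u-|h|^2$. Since $\rho\ge0$ and $\rho\bar r=\rho^2$, (s.10) yields

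$$2\langle h,\rho u\rangle\ge\|\rho\|^2+\mathrm E[\rho|h|^2]-\tfrac12(\mathrm E\rho)^2-Ca\|\rho\|\ge-Ca^2.$$

Let $W=\mathrm E[xz^T]\succeq0$, $H=\mathrm E[hh^T]$ and $S=\mathrm E[xh^T]=A-W$. Then $S$ is symmetric and $\mathrm E[zh^T]=S-H$. As $\mathrm Eh=0$, (s.9) gives

$$\langle h,F\rangle\ge2\,\mathrm E[h^TA_\bullet h]+2\operatorname{tr}\big(S(S-H)\big)-C(\varepsilon q^2\delta^2+\nu\delta+\nu^2).\tag{s.12}$$

(a) Since $x=z+h$, we have $A_i\succeq\frac12\mathrm{Cov}_i(z,z)-\mathrm{Cov}_i(h,h)$. Therefore

$$\mathrm E[h^TA_\bullet h]\ge\tfrac\gamma2\delta^2-\mathrm E\big[|h|^2\,\overline{|h|^2}\big]\ge\tfrac\gamma2\delta^2-\delta^4-C\varepsilon q^2\delta^2.$$

Also $\operatorname{tr}(S(S-H))\ge-|H|^2/4\ge-\delta^4/4$. The main terms of (s.12) are thus at least $\gamma\delta^2-\frac52\delta^4\ge\frac34\gamma\delta^2$. Absorbing the errors proves (a).

(b) By (s.2) and (s.7), $\mathrm E[h^TA_\bullet h]=\operatorname{tr}(AH)+O(\mu)$. Since $A-S=W$, (s.12) becomes

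$$\langle h,F\rangle\ge2|A-W|^2+2\operatorname{tr}(WH)-C\mu,$$

which is (5).

Suppose (b) fails. Then there is a sequence of instances, with the same $n,\gamma$, and of profiles $x\notin\mathcal S(\omega)$, such that

$$\operatorname{tr}H\ge\gamma/20,\qquad|A-W|^2+\operatorname{tr}(WH)\to0.$$

Pass to a subsequence along which $A,B,W,H$ converge to $A_0,B_0,W_0,H_0$. Then $A_0=W_0$ and $W_0H_0=0$. From $H=A+B-2W$ we get $B_0=W_0+H_0$.

Let $\Pi$ project onto the range of $W_0$. It commutes with $B_0$, and $\Pi\ne I$ because $H_0\ne0$. Furthermore,

$$\|x-\Pi z\|^2=\operatorname{tr}A-2\operatorname{tr}(\Pi W)+\operatorname{tr}(\Pi B)\to0.$$

Finally, $M=B_0^{1/2}B^{-1/2}\to I$, and $Mz$ has covariance $B_0$. So $x\in\mathcal S(\omega)$ eventually, a contradiction. ∎

## S.4 Instability of flat profiles

In this section, $o(1)$ denotes a quantity that tends to zero with $\omega+\mu$, uniformly for fixed $n,\gamma$. Let $\mathcal K$ be the set of sums of nonempty subfamilies of $\lambda_1,\dots,\lambda_n$. Let $\chi_i$ be the indicator of $\bar r_i\ge0$.

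**Lemma S3.** *For $x\in\mathcal S(\omega)$ with $\omega$ small, $\operatorname{dist}(\delta(x)^2,\mathcal K)\le C\omega$. Moreover, each of*

$$\mathrm E\chi,\qquad\|\rho\|,\qquad\|\chi u\|,\qquad\|\chi|u|^2\|,\qquad\|\tilde F(x)\|$$

*is $o(1)$.*

*Proof.* The cross-covariance of $\Pi z'$ and $z'$ is $\Pi B'\succeq0$. So they are aligned, at squared distance $\operatorname{tr}((I-\Pi)B')$, which is a nonempty sum of eigenvalues of $B'$. Since $|B'-B|\le C\omega$, the first claim follows from the triangle inequality.

By (s.10), $\bar r=w+\mathrm Ew+O(\mu)$. Also $\|w+|(I-\Pi)z'|^2\|_1\le C\omega$ and $\mathrm E|(I-\Pi)z'|^2\ge\gamma/4$. Thus $\bar r$ is at most $-\gamma/4$ plus a family of $L^1$ norm $o(1)$. Markov's inequality gives $\mathrm E\chi=o(1)$.

We have $\rho=\chi\rho$, $\|\rho\|_4\le C$ and $\|u\|_8\le C$. Hölder's inequality now gives the next three bounds, and also $\|\rho u\|=o(1)$.

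By (s.9) and (s.2), $\tilde F=2(Ax-\mathrm E[xz^T]z)+o(1)$. The expression in parentheses vanishes at the nearby pair $(\Pi z',z')$, so it is $O(\omega)$. ∎

**Lemma S4.** *There are constants $\theta,\omega_1\in(0,1)$, depending only on $n,\gamma$, and a number $\alpha\in[\gamma/8,\gamma/4]$, such that the following holds when $\mu\le\omega_1$. For $x\in\mathcal S(\omega_1)$ there is a nonzero orthogonal projector $\mathcal P_x$, whose range consists of centered families, with $\|\mathcal P_x-\mathcal P_{x'}\|_{\rm op}\le C\|x-x'\|$. Put*

$$Q_x(\Delta)=\langle(2\mathcal P_x-I)\Delta,\Delta\rangle.$$

*If $x,x'\in\mathcal S(\omega_1)$ and $\Delta=x'-x$ satisfies $\|\Delta\|\le\omega_1$, then*

$$-\big\langle(2\mathcal P_x-I)\Delta,\ \tilde F(x')-\tilde F(x)\big\rangle\ge2\alpha Q_x(\Delta)+\theta\|\Delta\|^2.\tag{s.13}$$

*Proof.* We argue with a small $\omega$ in place of $\omega_1$.

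**The projector.** Define symmetric operators on $(\mathbb R^n)^N$ by

$$G_x\Delta=\mathrm E[\Delta z^T]z-\big(\mathrm E[\Delta x^T]+\mathrm E[x\Delta^T]\big)x,\qquad L_x\Delta=G_x\Delta-A\Delta.$$

They do not depend on the choice of copy, and they are $C$-Lipschitz in $(x,z)$.

We compute the spectrum at the pair $(\Pi z',z')$. Choose coordinates with $B'=\operatorname{diag}(\lambda'_a)$ and $\Pi=\operatorname{diag}(\pi_a)$, where $\pi_a\in\{0,1\}$. On the invariant subspace $\mathrm E[\Delta z'^T]=0$, the operator is $-\Pi B'\preceq0$. On its complement $\Delta=Rz'$, with $R\in\mathbb R^{n\times n}$, it acts by

$$R_{ab}\mapsto\begin{cases}(\lambda_b'-\pi_a\lambda_a')R_{ab},&\pi_b=0,\\[2pt]-\pi_a\lambda_a'(R_{ab}+R_{ba}),&\pi_b=1.\end{cases}$$

So there are at most $n^2$ positive eigenvalues, each of the form $\lambda'_b$ or $\lambda'_b-\lambda'_a$. Since $\Pi\ne I$, some $\lambda'_b$ occurs.

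For a small enough constant $\theta\le\gamma/16$, we can choose $\alpha\in[\gamma/8,\gamma/4]$ at distance at least $2\theta$ from all the numbers $\lambda_b$ and $\lambda_b-\lambda_a$. For small $\omega$, the operator $L_x$ then has no eigenvalue in $(\alpha-\theta,\alpha+\theta)$, and between $1$ and $n^2$ eigenvalues above this gap. Let $\mathcal P_x$ project onto their eigenspaces. It is Lipschitz in $x$ by the Davis–Kahan theorem.

An eigenvector with eigenvalue $\lambda>\alpha$ satisfies $U=(\lambda I+A)^{-1}G_xU$. It is therefore centered, and $|U_i|\le C(1+|x_i|)\|U\|$. Hence $\mathcal P_x$ and $G_x$ have norm at most $C$ from $L^2$ to $L^4$. By duality,

$$\|\mathcal P_xV\|+\|G_xV\|\le Cs^{1/4}\|V\|\tag{s.14}$$

whenever $V$ is supported on a fraction $s$ of the sensors.

**The increment of $F$.** The segment from $x$ to $x'$ lies in $\mathcal S(2\omega)$. Differentiate (s.8) along it. At almost every point,

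$$\begin{aligned}dF_i={}&2\chi_iu_i\big(u_i\cdot\Delta_i-x_i\cdot\bar\Delta_i+\overline{x\cdot\Delta}_i\big)+\rho_i(\Delta_i-\bar\Delta_i)+2A_i\Delta_i\\&+2\big(\mathrm{Cov}_i(x,\Delta)+\mathrm{Cov}_i(\Delta,x)\big)x_i-2\,\mathrm{Cov}_i(\Delta,z)z_i\\&-2\,\mathrm{Cov}_i(x,x\cdot\Delta)-\mathrm{Cov}_i(\Delta,w)+\mathrm{Cov}_i(\Delta,e_{i\cdot}).\end{aligned}$$

By (s.1) and (s.2), we may drop the last term and replace each other local average or covariance involving $\Delta$ by its global value. This costs $O(\mu\|\Delta\|)$. We have $\mathrm E\Delta=0$, and $\chi u\,\mathrm E[x\cdot\Delta]$ has norm $o(1)\|\Delta\|$ by Lemma S3. Integration along the segment gives

$$-\tfrac12\big(F(x')-F(x)\big)=\hat L\Delta+(\text{a constant vector})+o(1)\|\Delta\|,\qquad\hat L=G_x-D.$$

Here $D$ is block diagonal, and $D_i$ is the average along the segment of $A_i+\frac12\rho_iI+\chi_iu_iu_i^T$. Every block satisfies $D_i\succeq0$. By (s.2) and Lemma S3, $\|D_\bullet-A\|=o(1)$.

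**The cone inequality.** Write $U=\mathcal P_x\Delta$ and $V=\Delta-U$. Since $\|U\|_4\le C\|U\|$,

$$\langle U,\hat LU\rangle\ge\langle U,L_xU\rangle-\|D_\bullet-A\|\,\|U\|_4^2\ge(\alpha+\theta-o(1))\|U\|^2.$$

Call sensor $i$ *exceptional* if $|D_i-A|>\|D_\bullet-A\|^{1/2}$. These sensors form an $o(1)$ fraction. Let $V''$ be the restriction of $V$ to them, and let $V'=V-V''$. Using $D_i\succeq0$ on the exceptional sensors, together with (s.14), we get

$$\langle V,\hat LV\rangle\le\langle V',L_xV'\rangle+o(1)\|V\|^2.$$

Also $\|\mathcal P_xV'\|=\|\mathcal P_xV''\|=o(1)\|V\|$. Since $\alpha-\theta>0$, it follows that

$$\langle V,\hat LV\rangle\le(\alpha-\theta+o(1))\|V\|^2.$$

The family $U-V$ is centered and $\hat L$ is symmetric. So the left side of (s.13) equals

$$2\langle U,\hat LU\rangle-2\langle V,\hat LV\rangle+o(1)\|\Delta\|^2\ \ge\ 2\alpha Q_x(\Delta)+(2\theta-o(1))\|\Delta\|^2.$$

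This proves (s.13) for small $\omega_1$. ∎

**Lemma S5.** *There is a constant $\omega_2\in(0,\omega_1/2]$ such that the following holds when $\mu\le\omega_2$. Suppose two solutions $x,x'$ stay in $\mathcal S(\omega_2)$ during $[0,t]$, and $\Delta=x'-x$ satisfies $\|\Delta(0)\|\le\omega_1/2$. Then*

$$Q_{x(0)}(\Delta(0))\le e^{-4\alpha t}.$$

*Proof.* We may assume that $Q=Q_x(\Delta)$ is initially positive. By Lemma S3, taking $\omega_2$ small makes $\|\tilde F\|$ as small as we wish on $\mathcal S(\omega_2)$. While $\|\Delta\|\le\omega_1$, Lemma S4 gives, almost everywhere,

$$\dot Q\ge4\alpha Q+\big(2\theta-C\|\tilde F(x)\|\big)\|\Delta\|^2\ge4\alpha Q.$$

So $Q$ stays positive. Then (s.13) and the Cauchy–Schwarz inequality give

$$\theta\|\Delta\|\le\|\tilde F(x)\|+\|\tilde F(x')\|\le\theta\omega_1/2.\tag{s.15}$$

Thus $\|\Delta\|$ never reaches $\omega_1$, and $e^{4\alpha t}Q(0)\le Q(t)\le1$. ∎

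## S.5 Proofs of Theorems 1 and 2

**Choice of constants.** By (s.7), there is a constant $t_1\in(0,1]$ with $t_1\|\tilde F\|\le\omega_2/2$ on $\mathcal A$. Choose $\tau\in(0,\gamma/20]$ with

$$2^{n+2}\tau<t_1\,\zeta(\omega_2/2).\tag{s.16}$$

By Lemma S3, choose $\omega_3\le\omega_2$ so that, when $\mu\le\omega_3$, every $x\in\mathcal S(\omega_3)$ satisfies $\operatorname{dist}(\delta^2,\mathcal K)\le\tau$ and $\mathrm E\chi\le1/10$. Take $c_0$ at most $\omega_3$, $\zeta(\omega_3)$ and $\zeta(\omega_2/2)$, and small enough for Lemmas S1 and S2(a).

**Proof of Theorem 1.** After centering, a zero of $F$ is a constant solution, so it lies in $\mathcal A$. If $\delta^2\le\gamma/10$, Lemma S2(a) gives $\delta=0$. Then all residuals and payoffs vanish, which is case 1. Otherwise Lemma S2(b) gives $x\in\mathcal S(\omega_3)$. Hence $\mathrm E\chi\le1/10$, which is case 2. ∎

**Proof of Theorem 2.** Global existence was shown in Section S.2. Consider a solution once it stays in $\mathcal A$. Freezing an aligned copy shows that the upper right derivative of $\delta^2$ is at most $-2\langle h,F\rangle$.

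Call a number *regular* if it is at least $\gamma/20$ and its distance from $\mathcal K$ exceeds $\tau$. At regular values, $\delta^2$ decreases at rate at least $2\zeta(\omega_3)$.

Call the components of the closed $2\tau$-neighborhood of $\mathcal K$ *bands*. There are at most $2^n-1$ of them. Each has length at most $2^{n+2}\tau$, lies above $\gamma/4$, and has regular endpoints. Regular values cannot be crossed upward. So either $\delta^2$ eventually stays at most $\gamma/10$, or it eventually stays in one band.

In the first case, Lemma S2(a) gives $\frac d{dt}\delta^2\le-\gamma\delta^2+C\nu^2$, which integrates to the stated bound. If $\nu=0$, then $\|F\|$ decays exponentially by (s.11). The uncentered solution therefore converges exponentially to a profile with $\delta=0$.

It remains to show that the second case occurs only on a null set. We first claim:

$$\text{if }\delta^2\text{ stays in one band during }[t,t+1],\text{ then }x(t)\in\mathcal S(\omega_2).\tag{s.17}$$

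Otherwise the solution avoids $\mathcal S(\omega_2/2)$ during $[t,t+t_1]$. By Lemma S2(b), $\delta^2$ then drops by at least $2t_1\zeta(\omega_2/2)$. By (s.16), this exceeds the length of the band.

Let $\mathcal W$ be the set of centered profiles whose forward trajectories stay in $\mathcal S(\omega_2)$. For $x\in\mathcal W$, Lemma S5 with $t\to\infty$ shows that $\mathcal W$ misses the nonempty truncated open cone

$$\{x+\Delta:\ \mathrm E\Delta=0,\ Q_x(\Delta)>0,\ \|\Delta\|<\omega_1/2\}.$$

So no point of $\mathcal W$ is a density point of $\mathcal W$. By the Lebesgue density theorem, $\mathcal W$ is null in the space of centered profiles.

By (s.17), every solution in the second case lies in $\mathcal W$ at some integer time. The flow maps are injective with locally Lipschitz inverses, so the preimages of $\mathcal W$ are null. Their countable union is null, and adding back the translation coordinate preserves this. ∎

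## S.6 Proof of Theorem 3

The centered iterates follow $x^+=x-\eta\tilde F(x)$ between perturbations. We take $c_1$ small and $C_1$ large in terms of the constants already chosen.

**Confinement.** For $p\ge2$, the standard smoothness inequality for $L^p$ is

$$\|x+v\|_p^2\le\|x\|_p^2+\partial_v\|x\|_p^2+(p-1)\|v\|_p^2,$$

where $\partial_v$ is the directional derivative. Let $x\in\mathcal A$ and $p\in\{2,8,q\}$. If $\|x\|_p\ge K_p$, then (s.4) and (s.7) show that a step changes $\|x\|_p^2$ by at most

$$-\eta K_p^4/(4p^3)+Cp\,\eta^2q^6\le0.$$

If $\|x\|_p<K_p$, a step raises $\|x\|_p$ by at most $C\eta q^3\le1$. All the perturbations together raise it by at most $1$. Initially $\|x\|_\infty\le2\le K_p$. By induction, $\|x\|_p\le K_p+2\le2K_p$ throughout, so all iterates lie in $\mathcal A$.

**Decrease.** We have

$$\delta(x^+)^2\le\delta(x)^2-2\eta\langle h,F\rangle+\eta^2\|F\|^2.$$

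Wherever Lemma S2(b) applies with $\omega\in\{\omega_3,\omega_2/2\}$, a step therefore lowers $\delta^2$ by at least $\eta\zeta(\omega)$. By (s.16), the claim (s.17) remains true with a window of $2/\eta$ steps. When $\delta^2\le\gamma/10$, Lemma S2(a) and (s.11) give

$$\delta(x^+)^2\le(1-\gamma\eta/2)\,\delta(x)^2+C\eta\nu^2.\tag{s.18}$$

A single step or perturbation changes $\delta^2$ by at most $\tau/4$.

**Expansion.** Consider two sequences of iterates that stay in $\mathcal S(\omega_2)$, with $\|\Delta\|\le\omega_1/2$ and $Q_x(\Delta)>0$. Since $F$ is $Cq^2$-Lipschitz, $\|\Delta^+\|\le2\|\Delta\|$. Lemma S4 gives

$$Q_{x^+}(\Delta^+)\ge(1+4\alpha\eta)Q_x(\Delta)+\eta\big(2\theta-C\eta q^4-C\|\tilde F(x)\|\big)\|\Delta\|^2.$$

The last term is nonnegative, provided $\omega_2$ was chosen small enough in Lemma S5. Then (s.15) restores $\|\Delta^+\|\le\omega_1/2$. If both sequences stay in $\mathcal S(\omega_2)$ for $k$ steps, their initial difference thus satisfies

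$$Q_x(\Delta)\le(1+4\alpha\eta)^{-k}\le e^{-2\alpha\eta k}.\tag{s.19}$$

**Progress in each period.** List the bands in increasing order as $[a_j,b_j]$, $1\le j\le J$, where $J\le2^n-1$. Put $b_0=\gamma/10$. Say that a profile is at *stage $j$* if $\delta^2\le b_j-\tau/2$.

The intervals $(b_{j-1}-\tau,a_j+\tau)$ and $(b_J-\tau,\infty)$ consist of regular values. Hence steps preserve each stage, and they preserve each inequality $\delta^2\le b_j$. The first period ends at stage $J$. A period that starts at stage $0$ ends there.

Suppose a period starts at stage $j\ge1$, and condition on the profile $x^-$ before its perturbation. Throughout this period, $\delta^2\le b_j$. If $\delta^2$ falls below $a_j$ within $T/2$ steps, the period ends at stage $j-1$. Otherwise, call the perturbation *trapping*. By (s.17), the iterates after a trapping perturbation stay in $\mathcal S(\omega_2)$ for $T/4$ steps.

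If a trapping perturbation exists, then $x^-\in\mathcal S(\omega_1)$. Fix $U$ in the range of $\mathcal P_{x^-}$ with $\|U\|=1$. Since $\beta$ is small, $Q_x(U)\ge1/2$ at every profile $x$ produced by a trapping perturbation. If two trapping perturbations differ by $sU$, then $|s|\le2\sqrt n\beta\le\omega_1/2$, and (s.19) gives

$$|s|\le2e^{-\alpha\eta T/4}.$$

So every line parallel to $U$ meets the trapping set in Euclidean length at most $2\sqrt N e^{-\alpha\eta T/4}$. The projection of the cube $[-\beta,\beta]^{nN}$ onto a hyperplane has volume at most $\sqrt{nN}(2\beta)^{nN-1}$. By Fubini's theorem, the probability of trapping is at most

$$\sqrt n\,N\beta^{-1}e^{-\alpha\eta T/4}\le2^{-n}\beta.$$

With probability at least $1-\beta$, stage $0$ is therefore reached by round $2^nT$. Iterating (s.18) from that round completes the proof. ∎

## S.7 Verification of Example 2

By taking the constants large, we can make each event below fail with probability at most $N^{-3}$.

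Chernoff bounds put all in-degrees and out-degrees in $[3m/4,3m/2]$. Hence the column sums of $P$ are at most $2$. Bernstein's inequality, applied to the first and second moments of $z$ over each neighborhood, gives

$$|\mathrm{Cov}_i(z,z)-B|\le C\sqrt{\ln N/m}\le\gamma\qquad\text{for all }i.$$

This proves Assumption 1.1.

We next use [17, Theorem 5.2]. It states that if a graph on $N'$ vertices has independent edges with probabilities at most $m'/N'$, where $m'\ge\ln N'$, then its adjacency matrix is within $C_r\sqrt{m'}$ of its mean in operator norm, with probability at least $1-N'^{-r}$.

Apply this to the bipartite graph that joins listener $i$ to source $j$. Our directed adjacency matrix $\mathsf A$ then satisfies $\|\mathsf A-\frac mN\mathbf 1\mathbf 1^T\|_{\rm op}\le C\sqrt m$. For $f\perp\mathbf 1$, this gives $\|Pf\|\le Cm^{-1/2}\|f\|$. Since $P\mathbf 1=\mathbf 1$, Assumption 1.2 holds with $\varepsilon=C/\sqrt m$.

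Finally, condition on the network. The entries $P_{ij}e_{ij}$ are independent, centered and bounded by $2s/m$. Their variances sum to at most $Cs^2/m$ in every row and every column. The scalar and matrix Bernstein inequalities give Assumption 1.3 with $\nu=Cs\sqrt{\ln N/m}$. Condition (3) follows when $m\ge C\ln^4N$. ∎
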